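# Mode aliasing and the exactness of finite abstractions for the average inter-sample time of event-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest average inter-sample time (SAIST) of linear periodic event-triggered control (PETC) is computed by refining $l$-complete abstractions until their minimizing cycle is found in the real traffic. We ask whether this refinement finds an exact finite abstraction whenever one exists. It does not. For almost every stabilized linear plant of order at least three, suitable triggering parameters give an open set of stable systems that have an exact finite abstraction, while the $l$-complete error is of exact order $1/l$. The cause is *mode aliasing*: different invariant subspaces generate the same sampling pattern. We then consider systems with *isolated minimizers*, whose limit traffic can keep pace with the SAIST only by settling into one of finitely many periodic patterns. For these systems, in any dimension and outside a null set of data, we prove that every sufficiently fine partition of the triggering cones gives an exact abstraction. Under the same assumptions we characterize when $l$-complete abstractions become exact, and show that aliasing is the only obstruction.

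**Keywords:** event-triggered control, hybrid systems, abstractions

## 1. INTRODUCTION

Event-triggered control transmits a measurement only when a condition on the state calls for it [1]. In periodic event-triggered control (PETC), the condition is tested at multiples of a checking period [2]. The network load is then an outcome of the closed-loop dynamics, and it has to be computed before the savings can be judged.

Work on this traffic follows two lines. The first describes the asymptotics of the inter-sample times (ISTs), for planar systems [3] or through invariant subspaces inside the triggering cones [4]. The second builds finite-state traffic models, starting with the conic partitions of [5]; see [6] for a recent exact test of transitions in consensus loops. In this second line, Gleizer and Mazo [7, 8] introduced the *smallest average inter-sample time* (SAIST) and a semi-algorithm for it. States are grouped by their next $l$ ISTs, a cycle of least average is extracted from the resulting $l$-complete abstraction, and $l$ is increased until that cycle is verified in the concrete system. The output is called a *smallest-average-cycle-equivalent (SACE) simulation*. The same abstractions underlie later work on chaotic traffic [9] and on data-driven models [10].

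The examples of non-termination in [8] are an irrational rotation and the behavior set $\{(1^n2^n)^\omega\}$. Neither has a SACE simulation. This leaves a question about the refinement itself: *if a SACE simulation exists, does lengthening the IST sequences find one, and if not, what does?* Our results are as follows.

1. For almost every stabilized plant of order at least three, and for planar loops with a non-symmetric closed-loop matrix and distinct negative poles, suitable triggering parameters give an open set of stable systems that have a SACE simulation but no exact $l$-complete abstraction (Theorem 1).
2. For generic systems with isolated minimizers (Definitions 1 and 2), every sufficiently fine partition of the triggering cones is a SACE simulation, and the SAIST is locally constant (Theorem 2). Genericity holds for almost all data. The isolation hypothesis is strictly weaker than the one used for termination in [8].
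3. Under the same hypotheses, $l$-complete abstractions become exact if and only if a certain graph on the minimizing patterns has no positive cycle. Otherwise their error is $\Theta(1/l)$, which requires two invariant subspaces to share a minimizing pattern (Theorem 3).

That finite windows are less expressive than finite automata is classical [11]. Closest to our question, Majumdar, Ozay and Schmuck [12] construct transition systems on which bisimulation refinement diverges although a finite realization exists. They also give a procedure that recovers a finite realization of the behavioral closure when there is one. Here the failure concerns a single metric and is robust among linear control loops, and our positive result does not assume a finite realization.

Minimum-mean cycles on fine partitions are known to approximate averages along pseudo-orbits [13]. Our concern is exactness at a finite mesh, for true orbits of a discontinuous map. The proof adapts the inclination lemma and Kupka–Smale transversality [14], and the use of recurrence on an invariant manifold to join successive excursions [15]. Local perturbations of the dynamics are unavailable here, so transversality has to come from the finitely many entries of the system matrices.

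The problem is stated in §2, and §3 collects the background and the two hypotheses. The negative result is in §4 and the positive ones are in §5. An example is solved in §6, and §7 concludes.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, its induced matrix norm, or the length of a word. The set of symmetric $n\times n$ matrices is $\mathbb S^n$. The infinite repetition of a word $\sigma$ is $\sigma^\omega$. A *factor* is a contiguous subword, and a nonempty word is *primitive* if it is not a power of a shorter word.

The space of lines through the origin of $\mathbb R^n$, with the angle metric, is $\mathcal X$. Nonzero vectors, cones and subspaces are identified with their images in $\mathcal X$. For a real matrix with simple eigenvalues, a *basic subspace* is a real eigenline or the real invariant plane of a conjugate pair. An *adapted norm* is the Euclidean norm in real Jordan coordinates. It makes the basic subspaces orthogonal, and the matrix acts on each as a multiple of an isometry.

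## 2. PROBLEM STATEMENT

Consider the sample-and-hold loop
$$\dot\xi(t)=A\xi(t)+BK\xi(t_i),\qquad t\in[t_i,t_{i+1}),$$
of order $n\ge2$, with at least one input. Let $h>0$ be the checking period, $\bar k\ge2$ the maximum IST in units of $h$, and $Q\in\mathbb S^{2n}$ the triggering matrix. Put
$$M(k)=e^{Akh}+\int_0^{kh}e^{As}\,\mathrm ds\,BK,\qquad q_k(x)=\begin{bmatrix}M(k)x\\x\end{bmatrix}^{\mathsf T}Q\begin{bmatrix}M(k)x\\x\end{bmatrix}.$$
The samples evolve by
$$x_{i+1}=M(\kappa(x_i))x_i,\qquad \kappa(x)=\min\{k\ge1: q_k(x)>0\text{ or }k=\bar k\}.\tag{1}$$
The *relative trigger* of [1], with threshold $\eta\in(0,1)$, is the case
$$q_k(x)=|M(k)x-x|^2-\eta^2|M(k)x|^2.$$

In all cases treated below the $M(k)$ are invertible, so (1) defines a transition system $\mathcal S$ on $\mathcal X$ in which every state is initial. Its *behaviors* are the sequences $\kappa(x_0)\kappa(x_1)\cdots$. The SAIST is
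$$v=\inf_{x_0\in\mathcal X}\ \liminf_{N\to\infty}\frac1N\sum_{i<N}\kappa(x_i).$$
Omitting the zero state, whose behavior is $\bar k^\omega$, changes neither $v$ nor the lower bounds below.

**Objective of this paper.** We want to know when the $l$-complete abstractions of $\mathcal S$ attain $v$, and to compute $v$ exactly in cases where they do not.

## 3. BACKGROUND AND PRELIMINARY RESULTS

### 3.1. Abstractions

A *fragment* is a finite factor of a behavior. A *limit behavior* is an infinite sequence whose prefixes are all fragments. The *gain* of a word is
$$g(k_0\cdots k_{p-1})=\sum_{i<p}(v-k_i).$$
Positive gain means sampling faster than the SAIST.

The *$l$-complete abstraction* $\mathcal S_l$ has the fragments of length $l$ as states, an edge $ku\to uk'$ whenever both words are states, and the first symbol as output. Its behaviors are the sequences whose factors of length $l$ are all fragments.

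Let $\mathcal P$ be a finite partition of $\mathcal X$ with $\kappa$ constant on each cell. The *quotient* $\mathcal S/\mathcal P$ has the cells as states, output $\kappa$, and an edge $P\to P'$ whenever (1) maps some point of $P$ into $P'$.

Both constructions simulate $\mathcal S$. For any finite simulation $\mathcal T$, the least limit average $V(\mathcal T)$ of its behaviors satisfies $V(\mathcal T)\le v$. It is attained on a *smallest-in-average cycle* (SAC), which Karp's algorithm computes [16], [8, §3]. We call $\mathcal T$ *exact* if $V(\mathcal T)=v$. It is a *SACE simulation* if some behavior of $\mathcal S$ ends in the repetition of the output of a SAC. A SACE simulation is exact.

### 3.2. Generic systems

For $w=k_0\cdots k_{p-1}$, let $M_w=M(k_{p-1})\cdots M(k_0)$. The cone $\mathcal Q_w$ of states whose behavior starts with $w$ is defined by sign conditions on the forms
$$x\mapsto q_j(M_{k_0\cdots k_{i-1}}x),\qquad 0\le i<p,\quad 1\le j\le\min(k_i,\bar k-1).$$
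We call these forms the *constraints* of $w$. Making all the inequalities strict gives an open set $\mathcal O_w$, and making them all non-strict gives a closed set $\mathcal C_w$. Thus $\mathcal O_w\subseteq\mathcal Q_w\subseteq\mathcal C_w$, and $\mathcal O_k\cap\mathcal C_j=\emptyset$ for symbols $j\ne k$.

Suppose the basic subspaces of a matrix have eigenvalues of distinct moduli. For a basic subspace $E$, let $E^+$ and $E^-$ be the sums of those of larger and smaller modulus. We call $U_E=E^+\oplus E$ a *dominant* subspace and $W_E=E\oplus E^-$ a *recessive* subspace.

**Definition 1 (Generic system).** The system is *generic* if the following hold.

- **(G1)** For every nonempty word $w$, the eigenvalues of $M_w$ are nonzero and multiplicatively independent.
- **(G2)** Let $\sigma,\tau$ be primitive words that are either equal or not cyclic permutations of each other. Let $U$ be dominant for $M_\sigma$, let $W$ be recessive for $M_\tau$, and let $w$ be any word, possibly empty. Then $M_wU+W=\mathbb R^n$ or $M_wU\cap W=\{0\}$.
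- **(G3)** Let $L=U\cap M_w^{-1}W$ with $U,W,w$ as in (G2). For every word $u$ and nonzero $x\in L$, the constraints of $u$ that vanish at $x$ have linearly independent differentials on $L$ at $x$.

By (G1), the eigenvalues of $M_w$ are simple, only conjugates share a modulus, and non-real ones have arguments outside $\pi\mathbb Q$. The subspaces $L$ in (G3) include $\mathbb R^n$ and the basic subspaces of $M_\sigma$. We use two consequences of (G3):
$$L\cap\mathcal C_u=\operatorname{cl}(L\cap\mathcal O_u),\qquad\qquad L\subseteq\mathcal C_u\ \Longrightarrow\ L\subseteq\mathcal O_u.\tag{2}$$
Both hold because, near $x$ in $L$, the vanishing constraints take every combination of signs.

**Proposition 1.** *Fix the dimensions, $h$ and $\bar k$. Lebesgue-almost every $(A,B,K,Q)$ is generic. For the relative trigger with any fixed $\eta\in(0,1)$, almost every $(A,B,K)$ is generic.*

The proof is in Appendix A.

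### 3.3. Isolated minimizers

**Definition 2 (Isolated minimizers).** A limit behavior is *critical* if the gains of its prefixes are bounded below. The system has *isolated minimizers* if there is a finite set $\Sigma$ of words such that every critical limit behavior ends in $\sigma^\omega$ for some $\sigma\in\Sigma$.

The definition places no restriction on the remaining traffic, which may be chaotic. It also assumes no upper bound on the gains of fragments.

**Remark 1.** The termination results [8, Theorems 4 and 6] assume an *isolated SAC*. This requires a word $\sigma$ of length $m$ such that every non-transient fragment of length $m$ has gain at most zero, and negative gain unless it is a factor of $\sigma^\omega$. Here a transient word is one that occurs only before a fixed time, uniformly over behaviors.

An isolated SAC gives isolated minimizers. Indeed, summing gains over the sliding windows of length $m$ of a critical limit behavior shows that all but finitely many windows are cyclic permutations of $\sigma$. Consecutive windows then have the same symbol counts, so the sequence ends in $\sigma^\omega$. The converse fails, by Theorem 1.

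## 4. ROBUST FAILURE OF $l$-COMPLETE ABSTRACTIONS

Suppose that two basic subspaces of $M_\sigma$ both generate $\sigma^\omega$. A trajectory may stay near the faster mode for a long time, then move to the slower mode and emit a burst of short ISTs on the way. It cannot move back. After $l$ further samples, however, $\mathcal S_l$ no longer knows which mode the state is near, and it allows the burst again. This *mode aliasing* can be produced with nearly any plant.

**Theorem 1.** *Let $F=A+BK$ be Hurwitz, with simple eigenvalues whose real parts are distinct except for conjugate pairs. Let $E_1,\dots,E_s$ be its basic subspaces, and suppose that*
$$\rho:=\max_i\ \max_{x\in E_i,\,|x|=1}|Fx|<|F|.$$
*Fix $\bar k\ge2$ and $\gamma$ with $(\bar k-1)\rho<\gamma<(\bar k-1)|F|$. For every sufficiently small $h$, the system with the relative trigger $\eta=\gamma h$ has a neighborhood in $(A,B,K,Q)$ in which every system*

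1. *is globally exponentially stable, with $v=\bar k$ and isolated minimizers;*
2. *has a finite-state SACE simulation;*
3. *satisfies $c_1/l\le v-V(\mathcal S_l)\le c_2/l$ for some $c_1,c_2>0$ and all $l\ge1$.*

*In particular, [8, Algorithm 2] terminates on none of these systems.*

*Proof.* For $k\le\bar k$ and $|x|=1$,
$$M(k)=I+khF+O(h^2),\qquad q_k(x)=h^2\big(k^2|Fx|^2-\gamma^2\big)+O(h^3).$$
Hence there is an open neighborhood $\Omega\subset\mathcal X$ of $\bigcup_iE_i$ such that, for all small $h$, we have $q_k<0$ on $\operatorname{cl}\Omega$ for every $k<\bar k$. Also, $q_{\bar k-1}$ is positive somewhere. For small $h$ all $M(k)$ are invertible and contract a quadratic Lyapunov norm of $F$, which gives stability.

Number the $E_i$ so that the real parts satisfy $a_1<\dots<a_s$. Since $(M(\bar k)-I)/(\bar kh)=F+O(h)$, the basic subspaces of $M(\bar k)$ tend to the $E_i$ and eventually lie in $\Omega$. Their moduli satisfy $\mu_i^2=1+2\bar kha_i+O(h^2)$, so $\mu_1<\dots<\mu_s$.

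Choose adapted norms for $M(\bar k)$ that converge as $h\to0$. Let $p_i(x)$ be the fraction of the squared norm of $x$ carried by the $i$-th basic subspace, and set $\varphi=\sum_ia_ip_i$. The matrix $M(\bar k)$ replaces $p_i$ by $\mu_i^2p_i/\sum_j\mu_j^2p_j$. By Chebyshev's sum inequality it never decreases $\varphi$. Moreover, for every $k\le\bar k$,
$$\varphi(M(k)x)-\varphi(x)=2kh\sum_ip_i(x)\big(a_i-\varphi(x)\big)^2+O(h^2).$$
On $\mathcal X\setminus\Omega$ the sum is bounded away from zero, uniformly for small $h$. Fix $h$ so small that the increment is positive on this compact set.

The signs of the $q_k$, the contraction, the spectral properties of $M(\bar k)$ and the positivity of the increment all persist under small changes of the data, with $\varphi$ defined from the perturbed $M(\bar k)$. The rest of the proof uses only these properties.

An IST below $\bar k$ occurs only outside $\Omega$, where it raises the bounded function $\varphi$ by at least a fixed amount. So there is $N$ such that every behavior, and hence every limit behavior, has at most $N$ symbols below $\bar k$. This proves item 1.

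For item 2, partition $\mathcal X$ by $\kappa(x)$ and by the number of symbols below $\bar k$ in the behavior of $x$. This number never increases along an edge, and it decreases when the output is below $\bar k$. Every cycle of the quotient therefore outputs only $\bar k$.

For item 3, every fragment has gain at most $N\bar k$. Cutting a behavior of $\mathcal S_l$ into blocks of length $l$ gives $v-V(\mathcal S_l)\le N\bar k/l$.

For the other bound, take $x$ with $\kappa(x)<\bar k$. The points $M(\bar k)^{-p}x$ approach a basic subspace, so they lie in $\Omega$ for large $p$. Replace $x$ by the last of these points with $\kappa<\bar k$. Its behavior is $w\bar k^\omega$ with $g(w)\ge1$, and that of $M(\bar k)^{-p}x$ is $\bar k^pw\bar k^\omega$. Thus $(w\bar k^l)^\omega$ is a behavior of $\mathcal S_l$, and $v-V(\mathcal S_l)\ge1/(l+|w|)$. ∎

**Remark 2.** For $n=2$ with distinct negative eigenvalues, the Schur form shows that $\rho<|F|$ unless $F$ is symmetric. For $n\ge3$, the hypotheses hold for almost every Hurwitz $F$, hence for almost every stabilized $(A,B,K)$. Indeed, $\rho=|F|$ forces an eigenvector of $F^{\mathsf T}F$ to be non-cyclic for $F$. Over $\mathbb C$ this is an algebraic condition on $F$. It fails for a cyclic permutation matrix times $\operatorname{diag}(1,\dots,n)$, so it defines a null set.

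**Remark 3.** Refining only selected words, as in [8, §6.2], does not help. If the cells of $\mathcal P$ are unions of cones $\mathcal Q_w$ with $|w|=l$, then $\mathcal S/\mathcal P$ has all the behaviors of $\mathcal S_{l+1}$.

## 5. EXACT ABSTRACTIONS

Throughout this section, the system is generic and has isolated minimizers.

A fine partition separates aliased modes, but its paths make a small jump at every step. Jumps can accumulate along a rotating invariant plane, and they can join excursions that belong to different trajectories. We must show that they create no cycle of positive gain.

### 5.1. Nodes and connections

A *weak run* is a sequence $(x_t,k_t)$ with $x_t\in\mathcal C_{k_t}$ and $x_{t+1}=M(k_t)x_t$. By (2) with $L=\mathbb R^n$, finite weak runs output exactly the fragments. By compactness, weak runs indexed by $t\ge0$ output exactly the limit behaviors.

Critical limit behaviors exist. A SAC of $\mathcal S_l$ has nonnegative gain, so starting it at a minimum of its partial gains makes all prefix gains nonnegative. Any limit of these sequences as $l\to\infty$ is critical.

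We may therefore take $\Sigma$ nonempty, with primitive words, no two being cyclic permutations of each other, and each $\sigma^\omega$ being the tail of a critical limit behavior.

A *node* is a pair $\nu=(\sigma,E)$ with $\sigma\in\Sigma$ and $E\subseteq\mathcal O_\sigma$ a basic subspace of $M_\sigma$. Its *index* is $d(\nu)=\dim U_E$. Write $x=x^++x^0+x^-$ along $E^+\oplus E\oplus E^-$. Using an adapted norm, fix $r>0$ so small that the compact set
$$N_\nu=\{x:\|x^+\|+\|x^-\|\le r\|x^0\|\}$$
lies in $\mathcal O_\sigma$. Let $N_\nu^\circ$ be defined by the strict inequality.

**Lemma 1.** *If a weak run outputs $\sigma^\omega$ from time $0$, with $\sigma\in\Sigma$, then there is a node $\nu=(\sigma,E)$ with $x_{p|\sigma|}\in W_E\cap N_\nu^\circ$ for all large $p$. If it outputs $\cdots\sigma\sigma$ before time $0$, the same holds for $x_{-p|\sigma|}$, with $U_E$ in place of $W_E$.*

*Proof.* We follow the argument of [8, Theorem 5]. Let $E$ be the basic subspace of largest modulus in which $x_0$ has a component. By (G1), the set of cluster points of $M_\sigma^px_0$ in $\mathcal X$ is exactly $E$. Hence $E\subseteq\mathcal C_\sigma$, and $E\subseteq\mathcal O_\sigma$ by (2). For negative times, use the smallest modulus. ∎

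Every $\sigma\in\Sigma$ thus has a node, so $\sigma^\omega$ is a behavior and $g(\sigma)\le0$. Criticality gives $g(\sigma)\ge0$. Therefore $g(\sigma)=0$, the value $v$ is rational, and all gains lie in $\frac1b\mathbb Z$ for some positive integer $b$.

Let $m=1+2\max_{\sigma\in\Sigma}|\sigma|$. A *defect* is an occurrence of a word of length $m$ that is not a factor of any $\sigma^\omega$, $\sigma\in\Sigma$. The Fine–Wilf theorem [17] implies that a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. So a factor of $\sigma^\omega$ of length $m-1$ determines $\sigma$ and its phase. It follows that a defect-free sequence of length at least $m$ follows a single periodic pattern from $\Sigma$.

**Definition 3 (Connection).** A word $w$ is a *connection* from $\nu=(\sigma,E)$ to $\nu'=(\tau,E')$ if some $x\in\mathcal C_w$ satisfies
$$x\in U_E\cap N_\nu^\circ,\qquad M_wx\in W_{E'}\cap N_{\nu'}^\circ.$$

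Such an $x$ lies on a two-sided weak run with output $\cdots\sigma\sigma w\tau\tau\cdots$. The padded words $\sigma^pw\tau^{p}$ are connections with the same gain. By (2), we can always choose $x\in\mathcal O_w$.

**Lemma 2.** *Let $w$ be a connection from $\nu_0$ to $\nu=(\sigma,E)$, and $w'$ a connection from $\nu$ to $\nu_1$. If $d(\nu_0)\ge d(\nu)$, then $w\sigma^pw'$ is a connection from $\nu_0$ to $\nu_1$ for some $p\ge1$.*

The proof is in Appendix B. The trajectory waits near $E$ until its phase nearly matches the phase needed for departure, and the index condition supplies enough freedom to correct the remaining error. That condition need not hold at every node of a closed path, but it always holds at one.

**Lemma 3.** *A closed path of connections, one of which contains a defect, has negative total gain.*

*Proof.* Suppose the gain is nonnegative. While the path has more than one edge, apply Lemma 2 at a node of least index on it. This shortens the path and preserves both the gain and the defect. We end with a connection $u$ from a node $(\sigma,E)$ to itself that contains a defect and has $g(u)\ge0$.

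Applying Lemma 2 repeatedly at this node gives connections $u_1=u$ and $u_{i+1}=u_i\sigma^{p_i}u$. Their limit $u\sigma^{p_1}u\sigma^{p_2}\cdots$ is a limit behavior. It is critical because $g(u)\ge0$ and $g(\sigma)=0$. It has infinitely many defects, contradicting Definition 2. ∎

### 5.2. Runs with small errors

An *$\varepsilon$-run* is a sequence $(x_t,k_t)$ with
$$\operatorname{dist}(x_t,\mathcal C_{k_t})\le\varepsilon,\qquad \operatorname{dist}(M(k_t)x_t,x_{t+1})\le\varepsilon.$$
Pointwise limits of $\varepsilon$-runs as $\varepsilon\to0$ are weak runs.

**Proposition 2.** *There is $\varepsilon>0$ such that every periodic $\varepsilon$-run with nonnegative gain over a period has no defects. In particular, its gain over a period is zero.*

*Proof.* Suppose there are periodic $\varepsilon_i$-runs $(x^i_t,k^i_t)$, with $\varepsilon_i\to0$, that have nonnegative gain and a defect. Shift each so that $g^i(t):=g(k^i_0\cdots k^i_{t-1})\ge0$ for all $t\ge0$. We pass to subsequences freely.

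Say that the runs *reach the node $\nu=(\sigma,E)$ at level $G$* if there are times $s^i\ge0$ such that $g^i(s^i)=G$ and $x^i_{s^i}$ converges to a point of $W_E\cap N_\nu^\circ$. Necessarily $G\ge0$.

A limit of the runs from time $0$ has critical output. By Definition 2 and Lemma 1, the runs therefore reach some node at some level.

Suppose they reach $\nu=(\sigma,E)$ at level $G$. For large $i$, an $\varepsilon_i$-run starting in $N_\nu$ outputs $\sigma$ next, because $N_\nu$ is compact in $\mathcal O_\sigma$. The $i$-th run has infinitely many defects, so there is a first time $t^i=s^i+p^i|\sigma|$ at which it is outside $N_\nu$. Since $M_\sigma$ maps $W_E\cap N_\nu^\circ$ into itself, $p^i\to\infty$. Also $g^i(t^i)=G$.

Recenter the runs at $t^i$ and take a limit. We obtain a two-sided weak run $(x_t,k_t)$ that outputs $\cdots\sigma\sigma$ before time $0$, with
$$x_{-p|\sigma|}\in N_\nu\quad(p\ge1),\qquad x_0\notin N_\nu^\circ.$$
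The first property forces $x_0^-=0$, and $x_{-p|\sigma|}\in U_E\cap N_\nu^\circ$ for $p\ge2$. The second then gives $x_0^+\ne0$.

The prefix gains from time $0$ are at least $-G$, so the future output is critical. By Lemma 1, this run yields a connection $w$ from $\nu$ to a node $\nu'=(\tau,E')$, and the original runs reach $\nu'$ at level $G+g(w)$. There are two cases.

- If the two-sided output has a defect, we pad $w$ so that it contains one.
- Otherwise $\tau=\sigma$ and $w$ is a power of $\sigma$. Then $x_0^+\neq0$ gives $E'\subseteq E^+$, so $d(\nu')<d(\nu)$.

Repeating this step gives an infinite path of connections, each containing a defect or lowering the index. Some node occurs infinitely often. Between two of its occurrences the path must contain a defect, so by Lemma 3 the level drops by at least $1/b$. This contradicts $G\ge0$. ∎

### 5.3. A SACE simulation algorithm

Label $x\in\mathcal X$ by the first $i$ maximizing $|x_i|$, by the integers $\lfloor lx_j/x_i\rfloor$ for $j\le n$, and by its next $l$ ISTs. Let $\mathcal P_l$ be the resulting partition. Its cells have diameter $O(1/l)$. The states and edges of $\mathcal S/\mathcal P_l$ are decided by satisfiability queries on polynomial inequalities, which we assume to be answered exactly, as in [8].

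**Algorithm 1.** For $l=1,2,\dots$:

1. Build $\mathcal T_l=\mathcal S/\mathcal P_l$. Compute $V(\mathcal T_l)$ and the output $u$ of any SAC.
2. If $\mathcal Q_u$ contains a basic subspace of $M_u$, return $\mathcal T_l$ and $V(\mathcal T_l)$.

Step 2 is the test of [8], and it certifies that $u^\omega$ is a behavior. Paths of $\mathcal T_l$ project to paths of $\mathcal S_l$, so $V(\mathcal S_l)\le V(\mathcal T_l)\le v$.

**Theorem 2.** *Let the system be generic and have isolated minimizers.*

1. *There is $\varepsilon>0$ such that $\mathcal S/\mathcal P$ is a SACE simulation for every finite partition $\mathcal P$ whose cells have constant $\kappa$ and diameter at most $\varepsilon$.*
2. *Algorithm 1 terminates and returns $v$, whichever SAC is selected.*
3. *Every system with sufficiently close data $(A,B,K,Q)$ has the same SAIST.*

*Proof.* Take $\varepsilon$ from Proposition 2. Given a SAC of $\mathcal S/\mathcal P$, choose in each of its cells a point that maps into the next cell. This gives a periodic $\varepsilon$-run, with nonnegative gain because $V(\mathcal S/\mathcal P)\le v$. Its output is therefore a shift of some $\sigma^\omega$, $\sigma\in\Sigma$, which is a behavior. This proves item 1.

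For large $l$, the word $u$ in Algorithm 1 is thus a cyclic permutation of a power of some $\sigma\in\Sigma$. Take a node $(\sigma,E)$. The image of $E$ at the corresponding phase is a basic subspace of $M_u$ inside $\mathcal O_u$. This proves item 2.

For close data, that node persists, since its eigenvalues are simple and its constraints are strict. So the perturbed SAIST is at most $v$. By compactness, every perturbed trajectory is an $\varepsilon/2$-run of the original system. If one had limit average below $v$, there would be infinitely many times with strictly increasing prefix gains. The states at two of these times are within $\varepsilon/2$ of each other. Repeating the segment between them gives a periodic $\varepsilon$-run of positive gain, contradicting Proposition 2. ∎

### 5.4. When $l$-complete abstractions suffice

The *pattern graph* has vertex set $\Sigma$. It has an edge from $\sigma$ to $\tau$, of weight $g(w)$, for every word $w$ such that $\sigma^pw\tau^p$ is a fragment for all $p$. By compactness and Lemma 1, its edges are the connections, up to padding. It is thus obtained by merging the nodes that share a pattern.

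**Theorem 3.** *Let the system be generic and have isolated minimizers.*

1. *If the pattern graph has no cycle of positive weight, then $V(\mathcal S_l)=v$ for all large $l$.*
2. *Otherwise, $c_1/l\le v-V(\mathcal S_l)\le c_2/l$ for some $c_1,c_2>0$ and all $l\ge1$.*

*The second case requires that, for some $\sigma\in\Sigma$, the cone $\mathcal O_\sigma$ contains two basic subspaces of $M_\sigma$.*

*Proof.* We first show that there are $c,\delta>0$ such that every fragment $u$ with $D(u)$ defects satisfies
$$g(u)\le c-\delta D(u).\tag{3}$$
Fix $j\ge m$ such that $\mathcal P_j$ has mesh at most the $\varepsilon$ of Proposition 2, and let $N$ be its number of cells. Call a cell *defective* if its next $m$ ISTs form a defect. By Proposition 2, cycles of $\mathcal T_j$ have gain at most $0$, and at most $-1/b$ if they visit a defective cell.

The path followed by a trajectory generating $u$ splits into simple cycles and fewer than $N$ remaining edges. At least $D(u)/N-1$ of these cycles visit a defective cell. This gives (3).

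*Item 2.* The upper bound follows from (3) by cutting behaviors of $\mathcal S_l$ into blocks of length $l$. For the lower bound, take a positive cycle with edge words $w_1,\dots,w_s$, where $w_i$ ends at $\sigma_i$. Then $(w_1\sigma_1^l\cdots w_s\sigma_s^l)^\omega$ is a behavior of $\mathcal S_l$. Its period has length $O(l)$ and a fixed positive gain.

*Item 1.* Edge weights are bounded above by (3), and there are no positive cycles. So the supremum $\psi(\tau)$ of the weights of paths ending at $\tau$ is finite. Every path from $\sigma$ to $\tau$ has weight at most $\psi(\tau)-\psi(\sigma)$.

Suppose that, for arbitrarily large $l$, the abstraction $\mathcal S_l$ has a periodic behavior $\alpha$ of positive gain. Extend it to a two-sided sequence and put $p=\lfloor\sqrt l\rfloor$. Call a position a *marker of type $\sigma$* if $\sigma^p$ both precedes and follows it.

Every defect-free factor of length $(2p+1)m$ has a marker in its interior. By (3), a factor of $\alpha$ with length between $l/4$ and $l$ and no interior marker has gain at most
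$$c-\delta\left\lfloor\frac{l}{4(2p+1)m}\right\rfloor,$$
which tends to $-\infty$. For large $l$, subdividing shows that the same bound holds for all longer factors with no interior marker. In particular, $\alpha$ has markers.

Cut one period of $\alpha$ at its markers. Since the total gain is positive, some word $w$ between consecutive markers, of types $\sigma$ and $\tau$, satisfies
$$g(w)>\psi(\tau)-\psi(\sigma).\tag{4}$$
For large $l$, the preceding bound forces $|w|<l/4$. So $\sigma^pw\tau^p$ is a fragment, and (3) and (4) bound $D(w)$ independently of $l$.

Hence $w$ is a concatenation of boundedly many pieces, each of bounded length or a power of a word in $\Sigma$. Pass to a subsequence of $l$ on which this decomposition has a fixed form and each exponent is constant or tends to infinity. Then
$$\sigma^pw\tau^p=\sigma^{p_0}u_1\sigma_1^{p_1}u_2\cdots u_s\tau^{p_s},$$
with all words fixed and all $p_i\to\infty$. The $u_i$ form a path from $\sigma$ to $\tau$ in the pattern graph, of weight $g(w)$. This contradicts (4).

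Finally, suppose each pattern has only one node. A positive cycle of the pattern graph is then a closed path of connections. One of them has nonzero gain, so it contains a defect after padding. This contradicts Lemma 3. ∎

## 6. A NUMERICAL EXAMPLE

Theorem 1 uses the maximum IST to give several modes the same pattern. The following example shows that the periodic checking alone can do so. Take the relative trigger with
$$A=0,\quad B=I,\quad K=-\frac1{80}\begin{bmatrix}24&9\\0&20\end{bmatrix},\quad h=1,\quad\eta=\tfrac12,\quad\bar k=3.$$
The form $4q_2(x)=1.28x_1^2+1.26x_1x_2+0.901875x_2^2$ is positive definite, so $\bar k$ is never reached. In the coordinate $z=x_1/x_2+9/4$,
$$4q_1(x)=-0.13\,x_2^2\left(z-\tfrac{25}8\right)\left(z-\tfrac{485}{104}\right).$$
Thus $\kappa=1$ on $J=(25/8,\,485/104)$, where $z\mapsto\frac{14}{15}z$. Elsewhere $\kappa=2$ and $z\mapsto\frac45z$. Both eigenlines, $z=0$ and $z=\infty$, generate $2^\omega$.

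The ratio of the endpoints of $J$ is $97/65$, and $(15/14)^5<97/65<(15/14)^6$. So every behavior has the form $2^i1^j2^\omega$ with $j\le6$, and $j=6$ occurs for every $i$. In particular, $v=2$.

For $l\ge7$, a behavior of $\mathcal S_l$ has blocks of at most six 1s, separated by at least $l-1$ symbols 2. The sequence $(1^62^{l-1})^\omega$ attains both limits. Therefore
$$V(\mathcal S_l)=2-\frac6{l+5}\qquad(l\ge7).$$
At $l=100$ the bound is still below $1.943$.

A partition with eight cells is exact. Cut $J$ into six intervals at the points $\frac{485}{104}(\frac{14}{15})^j$, $j=1,\dots,5$, and add the two sides of $J$, placing $z=\infty$ in the upper side. The only cycles of this quotient are the self-loops of the two outer cells, both with output 2.

All the inequalities used are strict. With $z$ adapted to the perturbed $M(2)$, the same formula for $V(\mathcal S_l)$ holds for all nearby data.

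**Remark 4.** In [8, §3.1], a transient word is described in two ways, presented as equivalent: it occurs only before a fixed time, or it cannot occur infinitely often in any behavior. In this example the word 1 has the second property but not the first. Theorems 3, 4 and 6 of [8] must be read with the first description, which is the one their proofs use.

## 7. CONCLUSIONS

Lengthening IST sequences can fail to find an existing SACE simulation on open sets of stable PETC systems whose traffic is eventually constant. For generic systems with isolated minimizers, mode aliasing is the only reason why $l$-complete abstractions can stay inexact, and refining the state directions as well always yields the SAIST in finitely many steps.

We have not shown that isolated minimizers are themselves typical, and the compactness argument gives no estimate of the required mesh. It also remains open whether, for generic data, Algorithm 1 becomes exact whenever any SACE simulation exists.

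## Appendix A. Proof of Proposition 1

Rescale time so that $h=1$. There are countably many conditions, each semialgebraic in $(M(1),\dots,M(\bar k),Q)$. They are therefore measurable and can be treated one at a time.

We use the following principle. Let $\mathcal Z$ be a set of complex tuples $(M(1),\dots,M(\bar k))$ defined by polynomial equations, inequations and quantifiers over $\mathbb C$. *If one complex triple $(A,B,K)$ gives a tuple outside the Euclidean closure of $\mathcal Z$, then almost every real triple gives a tuple outside $\mathcal Z$.*

Indeed, $\mathcal Z$ is constructible by Chevalley's theorem, so its Euclidean and Zariski closures agree [18]. Some polynomial thus vanishes on $\mathcal Z$ but not at the given tuple. It pulls back to a nonzero entire function of $(A,B,K)$, whose real zeros form a null set.

**(G1).** Take $K=0$ and $A=\operatorname{diag}(a_i)$, with real $a_i$ linearly independent over $\mathbb Q$. The eigenvalues of $M_w$ are $e^{a_iT_w}$, where $T_w$ is the sum of the symbols of $w$. They are nonzero, and any given multiplicative relation fails at this tuple and near it. The principle applies.

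**(G2).** Let $V_\sigma,V_\tau$ be complex eigenvector matrices of $M_\sigma,M_\tau$, and put $C=V_\tau^{-1}M_wV_\sigma$. When the eigenvalues are sorted by decreasing modulus, the map $U\to\mathbb R^n/W$ induced by $M_w$ complexifies to an upper-left block of $C$. Condition (G2) says that this block has full rank. It suffices that the leading principal minors of $C$ be nonzero.

If $\sigma=\tau$, take $V_\tau=V_\sigma$. At the diagonal tuple above, $C$ is diagonal and invertible. All its principal minors are nonzero there and nearby, in every ordering, so the principle applies.

If $\sigma\ne\tau$, we find a complex triple for which both spectra are simple and *all* minors of $C$ are nonzero. This property is open and independent of the ordering and scaling of eigenvectors.

Take $A=\operatorname{diag}(a_i)$ and $BK=\epsilon A\mathbf 1\mathbf 1^{\mathsf T}$, where $\mathbf 1$ is the vector of ones. This needs only one input, and gives
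$$M(k)=e^{Ak}+\epsilon(e^{Ak}-I)\mathbf 1\mathbf 1^{\mathsf T}.$$
For a word $u=k_0k_1\cdots$ with sampling instants $t_j=k_0+\dots+k_{j-1}$, define
$$f_u(a,z)=\sum_{j<|u|}(1-e^{-ak_j})e^{(z-a)t_j},\qquad F_u(a,z)=\frac{f_u(a,z)}{1-e^{(z-a)T_u}},$$
the latter for nonempty $u$. Expanding the product,
$$e^{-AT_u}M_u=I+\epsilon\,[f_u(a_i,a_j)]_{ij}+O(\epsilon^2).$$

Let $T$ be a common multiple of $T_\sigma$ and $T_\tau$, and assume the $e^{a_iT}$ are distinct. For $u\in\{\sigma,\tau\}$, the eigenvector equation gives a matrix $V_u$ with unit diagonal and off-diagonal entries $-\epsilon F_u(a_i,a_j)+O(\epsilon^2)$. Hence $e^{-AT_w}C=I+O(\epsilon)$, with off-diagonal entries $\epsilon\,c(a_i,a_j)+O(\epsilon^2)$, where
$$c(a,z)=e^{(z-a)T_w}F_\tau(a,z)+f_w(a,z)-F_\sigma(a,z).$$
Its minor with rows $\mathcal I$ and columns $\mathcal J$ is
$$\pm\epsilon^s\det[c(a_i,a_j)]_{i\in\mathcal I\setminus\mathcal J,\ j\in\mathcal J\setminus\mathcal I}+O(\epsilon^{s+1}),\qquad s=|\mathcal I\setminus\mathcal J|.\tag{5}$$

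We claim that, for real $a>0$, the function $c(a,\cdot)$ has a pole. Put $\zeta=e^{z-a}$, and let $\sigma',\tau'$ be the powers of $\sigma,\tau$ of duration $T$. Then
$$(1-\zeta^T)(c-f_w)=\zeta^{T_w}f_{\tau'}-f_{\sigma'}.$$
Without a pole, the right side would be a polynomial in $\zeta$ divisible by $1-\zeta^T$. The coefficients of $f_{\sigma'}$ and $f_{\tau'}$ are positive exactly at their sampling instants. So these two sets of instants would agree modulo $T$, up to the shift $T_w$. The primitive words $\sigma,\tau$ would then be cyclic permutations of each other, a contradiction.

All poles of $c(a,\cdot)$ lie on $\operatorname{Re}z=a$. The functions $c(a,\cdot)$ for distinct $a>0$ are therefore linearly independent. Since its rows and columns involve disjoint variables, each determinant in (5) is a nonzero meromorphic function of $(a_1,\dots,a_n)\in\mathbb C^n$. Choose a point where none vanishes and the $e^{a_iT}$ are distinct, and then take $\epsilon\ne0$ small.

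**(G3).** Consider $Q=Q_0+R\otimes P$, where $Q_0$ is arbitrary, $R\in\mathbb S^2$ is fixed with $R_{11}\ne0$, and $P\in\mathbb S^n$ varies. Each constraint is a term independent of $P$ plus $\operatorname{tr}(PZ(x))$, where
$$Z(x)=R_{11}yy^{\mathsf T}+R_{12}(y\hat x^{\mathsf T}+\hat xy^{\mathsf T})+R_{22}\hat x\hat x^{\mathsf T}.$$
Here $\hat x$ is the sample taken at some instant $t$, and $y$ is the state at the checking instant $t+j$. Both are linear in $x$. Different constraints of one word have different checking instants.

Fix $s\le n$ constraints of a word. Let $\mathcal D$ be the complex projective set on which their matrices $Z_1(x),\dots,Z_s(x)$ are linearly dependent. We claim that
$$\dim\mathcal D\le s-2\quad\text{for almost every }(A,B,K),\tag{6}$$
which for $s=1$ means that $\mathcal D$ is empty.

For $K=0$ and $A=\operatorname{diag}(a_i)$, the $i$-th diagonal entry of $Z(x)$ is $x_i^2\phi(a_i)$, with
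$$\phi(a)=R_{11}e^{2a(t+j)}+2R_{12}e^{a(2t+j)}+R_{22}e^{2at}.$$
The functions $\phi_1,\dots,\phi_s$ have distinct largest exponents, so they are linearly independent. Choose the $a_i$ so that all $s\times s$ minors of $[\phi_e(a_i)]_{e,i}$ are nonzero. Points of $\mathcal D$ then have at most $s-1$ nonzero coordinates. So $\mathcal D$ misses some projective subspace $\Lambda$ of codimension $s-1$.

Missing $\Lambda$ is an open condition, by compactness, and the principle shows that it holds for almost every real triple. Every projective variety of dimension at least $s-1$ meets $\Lambda$. This proves (6), and the same bound holds for the real points of $\mathcal D$.

Fix a triple satisfying (G1), (G2) and all instances of (6), and put $N=\dim\mathbb S^n$. Suppose that the constraints vanishing at $(x,P)\in\mathcal X\times\mathbb S^n$ have dependent matrices $Z_e(x)$. Take a minimal dependent subfamily, of size $s$.

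- If $s\le n$, then $x\in\mathcal D$ and $P$ satisfies $s-1$ independent affine equations. Such pairs form a semialgebraic set of dimension at most $(s-2)+N-(s-1)=N-1$.
- If $s>n$, then $P$ satisfies $n$ independent affine equations. The dimension is at most $(n-1)+N-n=N-1$.

So, for almost every $P$, vanishing constraints always have independent matrices $Z_e(x)$.

Now fix a subspace $L$ from (G3), which does not depend on $Q$, and a set of constraints of a word. On the open subset of $L$ where their $Z_e(x)$ are independent, the map sending $(x,P)$ to their values is a submersion. By the parametric transversality theorem [19], zero is a regular value of the map in $x$ alone for almost every $P$. This proves (G3) for every $Q_0$ and almost every $P$. Fubini's theorem gives the first assertion of the proposition.

For the second, take
$$Q_0=0,\qquad R=\begin{bmatrix}1-\eta^2&-1\\-1&1\end{bmatrix}.$$
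By Fubini's theorem, there is a positive definite $P=H^{\mathsf T}H$ for which almost every triple is generic. The coordinate change $x\mapsto Hx$ turns $R\otimes P$ into the relative trigger $R\otimes I$. It preserves genericity and acts on $(A,B,K)$ by a linear isomorphism, which preserves null sets. ∎

## Appendix B. Proof of Lemma 2

Let $E_0,E_1$ be the subspaces of $\nu_0,\nu_1$. Choose points $x\in\mathcal O_w$ and $z\in\mathcal O_{w'}$ witnessing the two connections, and put
$$y=M_wx,\qquad U=M_wU_{E_0},\qquad W=M_{w'}^{-1}W_{E_1}.$$
Then $y\in U\cap W_E\cap N_\nu^\circ$ and $z\in W\cap U_E\cap N_\nu^\circ$. Let $\pi$ be the projection onto $U_E$ along $E^-$, and let $\pi^-=I-\pi$.

The index condition gives $\dim U+\dim E^-\ge n$. Hence $U+E^-=\mathbb R^n$, by (G2) if $E^-\neq\{0\}$ and trivially otherwise. Since $0\ne z\in U_E\cap W$, (G2) also gives $U_E+W=\mathbb R^n$. So there are linear maps $R:U_E\to U$ and $R':E^-\to W$ with $\pi R=I$ and $\pi^-R'=I$.

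Let $M$ be the positive multiple of $M_\sigma$ that is an isometry on $E$. There is $\theta\in(0,1)$ bounding both the norm of $M$ on $E^-$ and that of $M^{-1}$ on $E^+$. On $E$, the matrix $M$ is $\pm1$ or an irrational rotation. After rescaling $z$, we can thus let $p\to\infty$ along a sequence with $M^py^0\to z^0$.

We seek $\alpha\in U_E$ and $\beta\in E^-$ such that
$$y_p=y+RM^{-p}\alpha\in U,\qquad z_p=z+R'\beta\in W,\qquad M^py_p=z_p.$$
Applying $\pi$ and $\pi^-$, the last equation becomes
$$\alpha=z-M^py^0+\pi R'\beta,\qquad\beta=M^py^-+M^p\pi^-RM^{-p}\alpha.$$
The operator $M^p\pi^-RM^{-p}$ tends to zero, because $M^{-p}$ has norm at most one on $U_E$. So this linear system has a unique solution for large $p$, with $\beta\to0$ and $\alpha\to z^+$. Then $M^{-p}\alpha\to0$, which gives $y_p\to y$ and $z_p\to z$.

For $0\le j\le p$, the $E$-component of $M^jy_p$ has norm $\|y_p^0\|=\|z_p^0\|$. The norms of its other two components sum to at most
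$$\theta^{p-j}\|z_p^+\|+\theta^j\|y_p^-\|\le(1+\theta^{p/2})\max\{\|z_p^+\|,\|y_p^-\|\}.$$
Since $y,z\in N_\nu^\circ$, this is less than $r\|y_p^0\|$ for large $p$. So every $M^jy_p$ lies in $N_\nu\subseteq\mathcal O_\sigma$.

Finally, the remaining conditions are open, so for large $p$,
$$M_w^{-1}y_p\in U_{E_0}\cap N_{\nu_0}^\circ\cap\mathcal O_w,\qquad z_p\in\mathcal O_{w'},\qquad M_{w'}z_p\in W_{E_1}\cap N_{\nu_1}^\circ.$$
Thus $M_w^{-1}y_p$ witnesses that $w\sigma^pw'$ is a connection from $\nu_0$ to $\nu_1$. ∎
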